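\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\def\Pr{\mathbb{P}}
\def\eps{\epsilon}
\def\BJ{\mathrm{BJ}_n^+}
\def\ALR{\mathrm{ALR}_n}
\newtheorem*{Theorem}{Theorem}

\begin{document}

\title{An Elementary Proof that the Average Likelihood Ratio\\
Attains the Detection Boundary for Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average likelihood ratio of Walther (2013) detects a sparse normal
mixture everywhere above the optimal detection boundary. The original proof
rests on a limit theorem for the Berk-Jones statistic and on the power
analysis of Donoho and Jin (2004). This note gives a short proof that needs
neither. Under the null hypothesis a union bound is enough. Under the
alternative it is enough to look at one order statistic, whose index is fixed
in advance and lies, on the square root scale, between the expected counts
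under the two hypotheses. The proof involves no asymptotic expansions, and it
still applies when the nonzero mean exceeds the boundary only by an additive
constant.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent with common distribution function $F$, and
let $\Phi$ and $\phi$ denote the standard normal distribution function and
density. We consider testing
$$
H_0:\ F=\Phi \qquad \mbox{against} \qquad
H_1:\ F=(1-\eps_n)\Phi+\eps_n\Phi(\cdot-\mu_n),
$$
where $\eps_n=n^{-\beta}$ with $\beta\in(\frac12,1)$. For
$\mu_n=\sqrt{2r\log n}$ the difficulty of this problem is described by
$$
\rho^*(\beta)=
\begin{cases}
\beta-\frac12 & \text{if $\frac12<\beta\leq\frac34$},\\
(1-\sqrt{1-\beta})^2 & \text{if $\frac34<\beta<1$}.
\end{cases}
$$
No test has nontrivial asymptotic power when $r<\rho^*(\beta)$, see
Ingster~(1997). Accordingly, a test that does not depend on $\beta$ and $r$ is
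said to attain the optimal detection boundary if its power tends to 1 whenever
$r>\rho^*(\beta)$. Donoho and Jin~(2004) established this property for higher
criticism and for the Berk-Jones statistic $\BJ$, and Walther~(2013)
established it for his average likelihood ratio $\ALR$.

Walther's proof is a reduction to two substantial results. One is the
convergence $\BJ/\log\log n\stackrel{p}{\to}1$ under $H_0$, taken from Jager
and Wellner~(2007, Thm.~3.1), which depends on a strong approximation of the
empirical process. The other is the algebraic growth of $\BJ$ under $H_1$,
taken from Donoho and Jin~(2004). The proof given here replaces both by two
classical inequalities for a single binomial count, which are derived in
section~\ref{binomial}. Section~\ref{main} contains the theorem and its proof.
The last two sections are comments and are not needed for the proof.

\section{Binomial counts on the square root scale}
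\label{binomial}

For an integer $1\leq i\leq n/2$ and $t\in(0,1)$ put
$$
\ell_i(t)\ =\ \Bigl(\frac{i}{nt}\Bigr)^i\Bigl(\frac{n-i}{n-nt}\Bigr)^{n-i}.
$$
On $(0,i/n]$ this function decreases strictly and continuously from $\infty$
to 1.

The first inequality is Chernoff's bound, see Hoeffding~(1963): If
$N\sim\mbox{bin}(n,t)$, then
\begin{equation} \label{chernoff}
\Pr(N\geq i)\leq\frac{1}{\ell_i(t)}\ \mbox{ if } i\geq nt,\qquad
\Pr(N\leq i)\leq\frac{1}{\ell_i(t)}\ \mbox{ if } i\leq nt.
\end{equation}
Indeed, the ratio of the $\mbox{bin}(n,i/n)$ probability of $k$ to the
$\mbox{bin}(n,t)$ probability of $k$ equals $\ell_i(t)$ at $k=i$, and it does
not decrease as $k$ moves into the tail in question. Summing over that tail
gives (\ref{chernoff}).

The second inequality is
\begin{equation} \label{root}
\log\ell_i(t)\ \geq\ \bigl(\sqrt{i}-\sqrt{nt}\bigr)^2
\qquad\mbox{for all } t\in(0,1).
\end{equation}
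It follows by applying $\log x\geq 1-1/x$ twice:
$$
\log\ell_i(t)\ =\ 2i\log\sqrt{\frac{i}{nt}}+(n-i)\log\frac{n-i}{n-nt}
\ \geq\ \bigl(2i-2\sqrt{i}\sqrt{nt}\bigr)+(nt-i).
$$

\section{Optimality of the average likelihood ratio statistic}
\label{main}

Let $p_{(1)}\leq\ldots\leq p_{(n)}$ be the order statistics of the p-values
$p_j=1-\Phi(X_j)$. Set $LR_{n,i}=\ell_i(p_{(i)})$ if $p_{(i)}<i/n$ and
$LR_{n,i}=1$ otherwise. Walther's statistic is
$$
\ALR\ =\sum_{1\leq i\leq n/2}w_i\,LR_{n,i},\qquad
w_1=\frac12,\quad w_i=\frac{1}{2i\log(n/3)}\ \mbox{ for } i\geq2.
$$
We take $n\geq9$, so that $n^{-2}\leq w_i\leq1$. The proof uses nothing else
about the weights. Write $\Pr_0$ and $\Pr_1$ for probabilities under $H_0$ and
$H_1$.

\begin{Theorem}
Let $\beta\in(\frac12,1)$, and suppose that for some $b>0$ and all large $n$
\begin{equation} \label{mu}
\mu_n\ \geq\ \sqrt{2\rho^*(\beta)\log n}+2b,
\end{equation}
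as is the case if $\mu_n=\sqrt{2r\log n}$ with $r>\rho^*(\beta)$. Then
$$
\Pr_0(\ALR\geq n^3)\leq\frac1n
\qquad\mbox{and}\qquad
\Pr_1(\ALR>n^3)\to1.
$$
Hence the test that rejects for large $\ALR$, at any exact or asymptotic level
$\alpha\in(0,1)$, has power tending to 1. In particular, it attains the
optimal detection boundary.
\end{Theorem}

\begin{proof}
The first assertion forces the critical value of such a test to be at most
$n^3$ for large $n$, so only the two displayed assertions need a proof.

\medskip
\noindent{\sl Step 1: The null hypothesis.}
Given $x>1$, let $t<i/n$ solve $\ell_i(t)=x$. The number of p-values in $(0,t]$
is $\mbox{bin}(n,t)$, so (\ref{chernoff}) gives
\begin{equation} \label{null}
\Pr_0(LR_{n,i}\geq x)\ =\ \Pr_0(p_{(i)}\leq t)\ \leq\ 1/x.
\end{equation}
If $\ALR\geq n^3$, then $LR_{n,i}\geq n^2$ for some $i$, and this has
probability at most $n\cdot n^{-2}$.

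\medskip
\noindent{\sl Step 2: One order statistic.}
Let $G$ be the distribution function of a p-value under $H_1$, and suppose
that $t\in(0,1)$ satisfies
$$
G(t)\leq\tfrac12\qquad\mbox{and}\qquad D:=\sqrt{nG(t)}-\sqrt{nt}\ \geq\ 3.
$$
The middle third of the interval $[\sqrt{nt},\sqrt{nG(t)}\,]$ contains an
integer. Let $i$ be its square. Then $nt<i<nG(t)\leq n/2$, and by (\ref{root})
both $\ell_i(t)$ and $\ell_i(G(t))$ are at least $e^{D^2/9}$. The number $N$
of p-values in $(0,t]$ is now $\mbox{bin}(n,G(t))$, so (\ref{chernoff}) gives
$\Pr_1(p_{(i)}>t)=\Pr_1(N<i)\leq1/\ell_i(G(t))$. If instead $p_{(i)}\leq t$,
then $\ALR\geq w_i\ell_i(t)$. Therefore
\begin{equation} \label{power}
\Pr_1\bigl(\ALR\geq n^{-2}e^{D^2/9}\bigr)\ \geq\ 1-e^{-D^2/9}.
\end{equation}
It remains to find $t=t_n$ with $G(t)\to0$ and $D/\sqrt{\log n}\to\infty$.

\medskip
\noindent{\sl Step 3: The choice of $t$.}
Write $\rho=\rho^*(\beta)$ and $q=\min(4\rho,1)$, so that $q>\rho>0$, and set
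$$
t=n^{-q},\qquad m=\sqrt{nt},\qquad y=(\sqrt q-\sqrt\rho)\sqrt{2\log n}.
$$
Then $G(t)\leq t+\eps_n\to0$ and $1\leq m\leq\sqrt n\leq1/\eps_n$. The
definition of $\rho^*$ gives $\beta+(\sqrt q-\sqrt\rho)^2=(1+q)/2$, both sides
being $2\beta-\frac12$ if $\beta\leq\frac34$ and 1 otherwise. In other words,
$n\eps_ne^{-y^2/2}=m$.

Since $1-\Phi(x)\leq e^{-x^2/2}$ for $x\geq0$, an observation exceeding
$\sqrt{2q\log n}$ has a p-value of at most $t$. Let $n$ be so large that
(\ref{mu}) holds and $y\geq2b$. Then a $N(\mu_n,1)$ observation exceeds
$\sqrt{2q\log n}$ with probability at least
$$
\int_{y-2b}^{y-b}\phi(x)\,dx\ \geq\ b\,\phi(y-b)\ =\ Ae^{-y^2/2},
\qquad\mbox{where } A:=b\,\phi(b)\,e^{by}.
$$
Consequently
$$
(m+D)^2\ =\ nG(t)\ \geq\ (1-\eps_n)m^2+mA\ \geq\ m^2+m(A-1).
$$
As $y$ is a positive multiple of $\sqrt{\log n}$, we have $A/\log n\to\infty$.
So for large $n$ we get $D\geq0$ and $A\leq1+2D+D^2/m\leq(1+D)^2$. Thus
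$D\geq\sqrt A-1$, and $D/\sqrt{\log n}\to\infty$.
\end{proof}

\section{Quantitative consequences}

The original proof also yields orders of magnitude for $\ALR$ under both
hypotheses. These are not lost in the elementary approach.

Under $H_0$, integrating (\ref{null}) shows that $\min(LR_{n,i},n^2)$ has mean
at most $1+2\log n$. The truncation changes none of the terms outside an event
of probability at most $1/n$, and
$\sum_iw_i\leq\frac12+\frac{\log(n/2)}{2\log(n/3)}\leq2$. By Markov's
inequality,
$$
\Pr_0(\ALR\geq x)\ \leq\ \frac1n+\frac{2+4\log n}{x}\qquad\mbox{for all } x>0.
$$
So $\ALR=O_p(\log n)$, which implies the upper bound $(\log n)^{1+o_p(1)}$ that
Walther obtains from the limit theorem for $\BJ$.

Under $H_1$, Step~3 allows $b$ to depend on $n$, as long as $0<b\leq y/2$ and
$A/\log n\to\infty$. For $b$ in this range $A\geq\frac b3e^{by/2}$. If
$r>\rho^*(\beta)$ is fixed, then $b$ can be taken to be a small multiple of
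$y$, and (\ref{power}) shows that $\Pr_1(\ALR\geq\exp(n^{\kappa}))\to1$ for
some $\kappa=\kappa(\beta,r)>0$. The choice $b=4(\log\log n)/y$ is also
admissible, and it shows that the power still tends to 1 if
$$
\mu_n\ \geq\ \sqrt{2\rho^*(\beta)\log n}+C(\beta)\frac{\log\log n}{\sqrt{\log n}}
$$
for a suitable constant $C(\beta)$.

Finally, $\BJ=\max_{i\leq n/2}\log LR_{n,i}$. Steps~1 and~2 show that
$\Pr_0(\BJ\geq2\log n)\leq1/n$ and $\Pr_1(\BJ\geq D^2/9)\geq1-e^{-D^2/9}$. Hence
the same argument proves the optimality of $\BJ$, which is Theorem~1.6 of
Donoho and Jin~(2004).

\section{Relation to other work and open problems}

The ingredients of the proof are known. Inequality (\ref{root}) is a case of
the standard comparison between Kullback-Leibler divergence and Hellinger
distance, and binomial tail bounds on the square root scale go back to
Okamoto~(1958). The Hellinger distance was used to compute detection
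boundaries by Cai and Wu~(2014). The link between $1/LR_{n,i}$ and the p-value
of $p_{(i)}$, which appears in (\ref{null}), underlies the work of Berk and
Jones~(1979), see also Moscovich, Nadler and Spiegelman~(2016). From this point
of view the bound $\ALR=O_p(\log n)$ reflects the logarithmic correction for
harmonic means of p-values in Vovk and Wang~(2020). The threshold $n^{-q}$ in
Step~3 is the one found by Donoho and Jin~(2004), evaluated on the boundary as
in Walther's derivation of the weights $w_i$.

The closest elementary argument that we know of is due to Arias-Castro and
Ying~(2018, Sec.~3.2), who treat a scan version of the Berk-Jones test. They
control the null distribution with a union bound at a polynomial threshold, and
Step~1 is the same device. For the power they use Bernstein's inequality and
require two growth conditions, which are verified case by case. D\"umbgen and
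Wellner~(2014, Lemmas~4.1 and~4.2) bound the power of a penalized Berk-Jones
test in terms of a distance between distribution functions and then evaluate
that distance for normal mixtures. Steps~2 and~3 divide the work in the same
way. The calibration of their test rests on a law of the iterated logarithm.
Chan and Walther~(2015) study a different average likelihood ratio, whose null
mean is at most 1. That shortcut is not available here, because each
$LR_{n,i}$ has infinite mean under $H_0$.

The simplification in this note lies in the treatment of the alternative. The
usual approach, as in Donoho and Jin~(2004) or Li and Fithian~(2020, App.~B),
evaluates the statistic at the random count in a fixed interval $(0,t]$. Applied
to $\ALR$, it requires controlling the fluctuations of the count, passing to an
order statistic with a random index in $[1,n/2]$, and estimating the likelihood
ratio whether the excess count is small or large relative to $nt$. Fixing the
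index on the square root scale removes these tasks: The single inequality
(\ref{root}) shows both that $p_{(i)}\leq t$ is likely and that it makes
$LR_{n,i}$ large. Likewise, stating the alternative as (\ref{mu}) removes $r$
from the calculation, together with the case distinctions in $r$ and the
asymptotics of the normal tail.

Since the proof treats all weights between $n^{-2}$ and 1 alike, it does not
explain why $\ALR$ compares favorably with $\BJ$ and higher criticism in
Walther's simulations. His questions about an optimality theory that separates
these tests, and about a limit law for $\ALR$ under $H_0$, are not settled
here.

\subsection*{References}

\begin{description}
\item[]
\textsc{Arias-Castro, E.} and \textsc{Ying, A.} (2018).
Detection of sparse mixtures: Higher criticism and scan statistic.
arXiv:1802.08715.

\item[]
\textsc{Berk, R.H.} and \textsc{Jones, D.H.} (1979).
Goodness-of-fit test statistics that dominate the Kolmogorov statistics.
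\textit{Z. Wahrsch. Verw. Gebiete} \textbf{47} 47--59.

\item[]
\textsc{Cai, T.T.} and \textsc{Wu, Y.} (2014).
Optimal detection of sparse mixtures against a given null distribution.
\textit{IEEE Trans. Inform. Theory} \textbf{60} 2217--2232.

\item[]
\textsc{Chan, H.P.} and \textsc{Walther, G.} (2015).
Optimal detection of multi-sample aligned sparse signals.
\textit{Ann. Statist.} \textbf{43} 1865--1895.

\item[]
\textsc{Donoho, D.} and \textsc{Jin, J.} (2004).
Higher criticism for detecting sparse heterogeneous mixtures.
\textit{Ann. Statist.} \textbf{32} 962--994.

\item[]
\textsc{D\"umbgen, L.} and \textsc{Wellner, J.A.} (2014).
Confidence bands for distribution functions: A new look at the law of the
iterated logarithm. arXiv:1402.2918, version of March 2014.

\item[]
\textsc{Hoeffding, W.} (1963).
Probability inequalities for sums of bounded random variables.
\textit{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

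\item[]
\textsc{Ingster, Y.I.} (1997).
Some problems of hypothesis testing leading to infinitely divisible
distributions. \textit{Math. Methods Statist.} \textbf{6} 47--69.

\item[]
\textsc{Jager, L.} and \textsc{Wellner, J.A.} (2007).
Goodness-of-fit tests via phi-divergences.
\textit{Ann. Statist.} \textbf{35} 2018--2053.

\item[]
\textsc{Li, X.} and \textsc{Fithian, W.} (2020).
Optimality of the max test for detecting sparse signals with Gaussian or
heavier tail. arXiv:2006.12489.

\item[]
\textsc{Moscovich, A., Nadler, B.} and \textsc{Spiegelman, C.} (2016).
On the exact Berk-Jones statistics and their p-value calculation.
\textit{Electron. J. Statist.} \textbf{10} 2329--2354.

\item[]
\textsc{Okamoto, M.} (1958).
Some inequalities relating to the partial sum of binomial probabilities.
\textit{Ann. Inst. Statist. Math.} \textbf{10} 29--35.

\item[]
\textsc{Vovk, V.} and \textsc{Wang, R.} (2020).
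Combining p-values via averaging.
\textit{Biometrika} \textbf{107} 791--808.

\item[]
\textsc{Walther, G.} (2013).
The average likelihood ratio for large-scale multiple testing and detecting
sparse mixtures. In \textit{From Probability to Statistics and Back:
High-Dimensional Models and Processes}. IMS Collections \textbf{9} 317--326.
arXiv:1111.0328.
\end{description}

\end{document}
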